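# FOURTH-ROOT NOISE AMPLIFICATION OF THE LASSO FOR RANDOM SPARSE SIGNALS UNDER CODED FOURIER SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FFAST sensing system samples the Fourier transform of a length-$n$ signal on $T$ uniform grids with co-prime spacings, each shifted by $D$ random delays. For $D\ge\log^2 n$ and an $s$-sparse signal with random support and signs, Ong, Heckel and Ramchandran showed that the LASSO has error $O(\sqrt s\,\eta)$ from $O(s\log^4 n)$ measurements, where $\eta$ bounds the norm of adversarial noise. For the same system, with uniformly random support and complex phases, we prove an error bound of $5s^{1/4}\eta$ from $O(s\log n)$ measurements. The exponent $1/4$ is optimal: for every fixed $T\ge2$, there are such systems and signals for which one noise vector forces an error of $s^{1/4}\eta/\mathrm{polylog}(n)$ at every regularization parameter. When $T$ is bounded and $D$ is of order $\log^2 n$, our upper bound holds for all signals on the random support, and combining $O(\log s)$ LASSO solutions reduces the error to $O(\eta)$.

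***Index Terms***— Compressed sensing, Coded sampling, LASSO, FFAST, Adversarial noise

## 1. INTRODUCTION

Magnetic resonance imaging and many other modalities acquire noisy Fourier samples of a signal with few significant components. A recovery guarantee for such a system has to say how many samples are needed and how strongly the reconstruction amplifies the noise. For unstructured random samples, the restricted isometry property gives constant amplification from $O(s\log s\log(n/s))$ samples [1].

Structured samples can make reconstruction faster. The FFAST system of Pawar and Ramchandran [2] uses a few delayed uniform grids, and Ong, Heckel and Ramchandran [3] observed that this structure accelerates first-order LASSO solvers. With few grids and delays, however, the kernel of the measurement matrix contains very sparse vectors, which rules out restricted isometry. The main theorem of [3] instead assumes a random support and random signs. It bounds the error by $O(\sqrt s\,\eta)$ from $O(s\log^4 n)$ measurements.

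The factor $\sqrt s$ is typical of proofs by dual certificates [4, Thm. 12.22]. The closest general result we know is the block-sampling theory of Adcock, Boyer and Brugiapaglia [5]. Taking one block per delay, their Theorem 3.10 and a bound on the occupancy of the aliasing bins give $O(s\log n)$ measurements, for bounded $T$ and $D\ge C\log^2 n$. The error is again $O(\sqrt s\,\eta)$, and they leave open whether the factor $\sqrt s$ is an artifact of the proof. Recent sharp thresholds for structured matrices [6] concern noiseless data and sparsity proportional to $n$.

In this paper we determine the worst-case exponent of $s$ for the LASSO with FFAST sampling. For random support, random phases and $D\ge\log^2 n$, we show that $O(s\log n)$ measurements give error at most $5s^{1/4}\eta$. Fewer delays are allowed at the price of more measurements. The sampling scheme and the solver are those of [3]. The gain comes from certifying the *noiseless LASSO solution* in place of the signal, and then choosing a large regularization parameter.

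We also prove a converse for systems with at least two stages of comparable size and polylogarithmically many delays. In such a system, a large spike can be hidden by many small entries in the bins around it. Weak regularization lets the noise create this spike, and strong regularization biases the signal. The two effects balance at $s^{1/4}$. For bounded $T$ and $D\asymp\log^2 n$, the obstruction disappears if the parameter is selected separately for each coordinate.

## 2. FFAST SENSING SYSTEM

Let $n\ge3$, and let $p_1,\dots,p_T\ge2$ be pairwise co-prime divisors of $n$. The delays $d_1,\dots,d_D$ are independent and uniform on $\mathbb Z_n$. Set
$$W_n=e^{-2\pi\imath/n},\qquad \kappa=\sum_t 1/p_t,\qquad m=n\kappa D .$$
The matrix $A\in\mathbb C^{m\times n}$ has one row
$$m^{-1/2}\big(W_n^{(ip_t+d_k)j}\big)_{j\in\mathbb Z_n}$$
for each stage $t\le T$, each $k\le D$ and each $0\le i<n/p_t$. Its columns have unit norm. We observe
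$$y=Ax+e,\qquad \|e\|_2\le\eta .$$

A *bin* of stage $t$ is a coset of $(n/p_t)\mathbb Z_n$. It consists of $p_t$ positions that alias together in that stage. The weights $w_t=1/(\kappa p_t)$ sum to one. Summing over $i$ gives
$$G:=A^HA=\sum_{t,k}X_{t,k},\qquad [X_{t,k}]_{j\ell}=\frac{w_t}{D}\,W_n^{d_k(\ell-j)}\,\mathbf 1\{\ell-j\in (n/p_t)\mathbb Z_n\}. \tag{1}$$
Each $X_{t,k}$ has one positive semidefinite rank-one block per bin, and $\mathbb E X_{t,k}=(w_t/D)I$. It depends only on $d_k \bmod p_t$. By the Chinese remainder theorem, the $TD$ matrices $X_{t,k}$ are independent.

We write $M=G-I$, $L=\log n$ (natural logarithm) and $\langle a,b\rangle=a^Hb$.

## 3. MAIN RESULTS

For $\lambda>0$, let $\hat x_\lambda$ denote any solution of the LASSO,
$$\hat x_\lambda\in\arg\min_{x'}\ \tfrac12\|Ax'-y\|_2^2+\lambda\|x'\|_1 .$$
Throughout, $S\subset\mathbb Z_n$ is a uniformly random set of size $s\ge1$, independent of the delays. Our sampling condition is
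$$m\ \ge\ c_1\,s\,\Lambda\,\exp\!\big(c_1\Lambda\log(n)/D\big), \tag{2}$$
where $c_1$ is a sufficiently large numerical constant and $\Lambda$ is specified below.

**Theorem 1.** *Consider either of the following settings.*

*(a) Condition (2) holds with $\Lambda=\log n$. The signal $x$ is supported on $S$. Its magnitudes are arbitrary and may depend on $S$ and the delays. Its phases are independent and uniform on the unit circle, independently of everything else.*

*(b) Condition (2) holds with $\Lambda=\log n+T\sqrt D$, and $x$ is any signal supported on $S$.*

*With probability at least $1-n^{-4}$, simultaneously for all $\lambda>0$, all $\eta\ge0$, all $\|e\|_2\le\eta$, and in setting (b) all $x$,*
$$\|\hat x_\lambda-x\|_2\le\tfrac32\big(\lambda\sqrt s+\eta+\eta^2/\lambda\big). \tag{3}$$
*In particular, for $\eta>0$ and $\lambda=\eta s^{-1/4}$,*
$$\|\hat x_\lambda-x\|_2\le5\,s^{1/4}\eta .$$
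*On the same event, $x$ is the unique minimizer of $\|x'\|_1$ subject to $Ax'=Ax$.*

Under the assumption $D\ge\log^2n$ of [3], setting (a) requires only $m\ge Cs\log n$. The constant $C$ does not depend on $T$ or on the $p_t$. Setting (b) requires the same order of measurements when $T$ is bounded and $D\asymp\log^2 n$.

Setting (a) reads the random signs of a complex signal as uniform phases. For random $\pm1$ signs outside setting (b), we obtain the reduced number of measurements but only the error $O(\sqrt s\,\eta)$ (Section 4.4).

It is natural to ask whether a better choice of $\lambda$, perhaps depending on the data, lowers the exponent further. It does not.

**Theorem 2.** *For each $T\ge2$ there are constants $C_T,c_T>0$ with the following property. Suppose that (2) holds with $\Lambda=\log n$, and that*
$$n=p_1\cdots p_T\ge C_T,\quad \max_tp_t\le2\min_tp_t,\quad C_T\log n\le D\le\log^3n,\quad s\ge n^{1/4}.$$
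*Then, with probability at least $0.99$ over $S$ and the delays, for each $\eta>0$ there are positive magnitudes on $S$ such that the following holds. For every choice of phases, there is a noise vector with $\|e\|_2\le\eta$ for which every LASSO solution satisfies*
$$\|\hat x_\lambda-x\|_2\ge c_T\Big(\frac{\log n}{D}\Big)^{T/2}s^{1/4}\eta\qquad\text{for all }\lambda>0 .$$

These systems have $m\ge Dn^{1-1/T}$, so for large $n$ the hypotheses cover two cases of interest.

- For $D=\lceil\log^2n\rceil$ and $m\asymp s\log n$, the error bound of Theorem 1 is optimal up to a factor $O((\log n)^{T/2})$.
- For $D=\lceil C\log n\rceil$ with $C$ large, and $s=\lceil n^{1/4}\rceil$, it is optimal up to a constant factor.

Theorem 2 concerns a single parameter shared by all coordinates. To get around it, put $K=\lceil\log_2\sqrt s\rceil$, and for $0\le i\le K$ let $\lambda_i=4\eta2^{-i}$ and $\hat x^{(i)}=\hat x_{\lambda_i}$. For each coordinate $j$, let $i(j)$ be the largest $i\le K$ such that
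$$|\hat x^{(l)}_j-\hat x^{(l-1)}_j|\le6\lambda_l\quad\text{for all }1\le l\le i,$$
and set $\tilde x_j=\hat x_j^{(i(j))}$. This is Lepski's rule [7] applied coordinatewise. The rule was used to select one global LASSO parameter in [8].

**Theorem 3.** *In setting (b), with probability at least $1-n^{-4}$, for all $x$ supported on $S$, all $\eta>0$ and all $\|e\|_2\le\eta$,*
$$\|\tilde x-x\|_2\le100\,\eta .$$

## 4. PROOF OF THEOREM 1

A LASSO solution satisfies
$$A^H(y-A\hat x_\lambda)=\lambda\hat v,\qquad \hat v\in\partial\|\cdot\|_1(\hat x_\lambda). \tag{4}$$
Call a vector $z$ supported on $S$ a *certificate for $(x,\lambda)$* if $\|z\|_\infty\le3/2$ and $v=Gz$ satisfies
$$v_j\in\partial|\cdot|(x_j-\lambda z_j)\ \ (j\in S),\qquad |v_j|\le\tfrac12\ \ (j\notin S).$$
In that case $x-\lambda z$ solves the noiseless LASSO. This is a primal-dual witness in the sense of [9, 10]. The next proposition compares the noisy and noiseless solutions, as in [11], through a Bregman distance estimate, as in [12].

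**Proposition 1.** *If $\|M_{SS}\|\le1/2$ and $(x,\lambda)$ has a certificate, then (3) holds for all $\|e\|_2\le\eta$.*

*Proof.* Put $\Delta=\hat x_\lambda-(x-\lambda z)$. By (4), $A^H(e-A\Delta)=\lambda(\hat v-v)$. Take the real inner product with $\Delta$. The coordinates in $S$ contribute nonnegatively on the right, by monotonicity of the subdifferential. For $j\notin S$ we have $\bar\Delta_j\hat v_j=|\Delta_j|$. Hence
$$\tfrac\lambda2\|\Delta_{S^c}\|_1\le\eta\|A\Delta\|_2-\|A\Delta\|_2^2 .$$
Thus $\|A\Delta\|_2\le\eta$ and $\|\Delta_{S^c}\|_1\le\eta^2/(2\lambda)$. The columns of $A$ have unit norm, so
$$\|\Delta_S\|_2\le\sqrt2\,\|A\Delta_S\|_2\le\sqrt2\,(\eta+\|\Delta_{S^c}\|_1).$$
Adding $\|\Delta_{S^c}\|_2\le\|\Delta_{S^c}\|_1$ and $\lambda\|z\|_2\le\frac32\lambda\sqrt s$ gives (3). ∎

Let $c_0$ be a large numerical constant, and set $c_1=7c_0$, $\beta=1/(c_0\Lambda)$ and $\epsilon=1/200$. We establish three events. Each fails with probability at most $n^{-5}$ given the preceding ones. The first is
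$$w_t|S\cap B|/D\le\beta\quad\text{for every stage $t$ and each of its bins }B. \tag{5}$$
The second is that $\|M_{SS}\|\le1/2$ and that, for every $\ell\in\mathbb Z_n$, the row vector $b_\ell=(M_{\ell j})_{j\in S}$ splits as
$$b_\ell=b_\ell'+b_\ell'',\qquad\|b_\ell'\|_1\le\epsilon,\qquad\|b_\ell''\|_2\le\epsilon/\sqrt L, \tag{6}$$
with $b_\ell''=0$ in setting (b). The third is that $(x,\lambda)$ has a certificate for every $\lambda>0$. Since $3n^{-5}\le n^{-4}$, Proposition 1 then proves (3).

For the last claim of the theorem, let $\lambda\to0$ and take a limit point $z$ of the certificates. Then $v=Gz$ is a subgradient of $\|\cdot\|_1$ at $x$, is orthogonal to $\ker A$, and is bounded by $1/2$ off $S$. For $\Delta\in\ker A$ this gives $\|x+\Delta\|_1\ge\|x\|_1+\frac12\|\Delta_{S^c}\|_1$. Uniqueness follows because $A_S$ is injective.

### 4.1. Proof of inequality (5)

Fix a bin $B$ of stage $t$, and let $q=\lfloor\beta D/w_t\rfloor+1\ge\beta D$. Using $p_tw_t/(nD)=1/m$ and then (2),
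$$\mathrm P[|S\cap B|\ge q]\le\binom{p_t}{q}\Big(\frac sn\Big)^q\le\Big(\frac{3s}{\beta m}\Big)^q\le\exp\Big(-\frac{7Lq}{\beta D}\Big)\le n^{-7}.$$
A union bound over the at most $n^2$ bins finishes the proof.

### 4.2. Proof of the norm bound and of (6)

We use two published inequalities.

*Matrix Chernoff* [13, Thm. 1.1]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EY$. Then
$$\mathrm P[\lambda_{\min}(Y)\le\mu_-/2]\le d\exp\Big(-\frac{\mu_-}{8R}\Big),\qquad \mathrm P[\lambda_{\max}(Y)\ge3\mu_+/2]\le d\exp\Big(-\frac{\mu_+}{12R}\Big).$$

*Klein–Rio* [14, Thm. 1.1]. Let $Z=\sup_v\sum_a\xi_a(v)$, with $v$ ranging over a countable set. Suppose the real processes $\xi_a$ are independent, centered and bounded by $R$, and that $\sum_a\mathbb E\xi_a(v)^2\le V$ for all $v$. Then, for $u>0$,
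$$\mathrm P[Z\ge\mathbb EZ+u]\le\exp\Big(-\frac{u^2}{2V+4R\,\mathbb EZ+3Ru}\Big).$$

Fix $S$ satisfying (5). Each $[X_{t,k}]_{SS}$ has norm at most $\beta$, and $\mathbb EG_{SS}=I$. Hence $\mathrm P[\|M_{SS}\|>1/2]\le2s\exp(-1/(12\beta))$.

Now fix $\ell$, and let $B_t$ be its bin in stage $t$. For $v\in\mathbb C^S$ with $\|v\|_\infty\le1$, put
$$\xi_{t,k}(v)=\mathrm{Re}\sum_{j\in S\setminus\{\ell\}}[X_{t,k}]_{\ell j}v_j .$$
These variables are centered, are bounded by $\beta$, and sum to $\mathrm{Re}(b_\ell v)$. By orthogonality of characters, both $\sum_{t,k}\mathbb E\xi_{t,k}(v)^2$ and $\mathbb E\|b_\ell\|_2^2$ are at most
$$\sum_tw_t^2|S\cap B_t|/D\le\beta .$$

In setting (a), we use the interpolation norm familiar from Rademacher sums [15]:
$$Z=\sup_{\|v\|_\infty\le1,\ \|v\|_2\le\sqrt L}\mathrm{Re}(b_\ell v)=\min_{b_\ell=b'+b''}\big(\|b'\|_1+\sqrt L\|b''\|_2\big).$$
The equality is norm duality, and $\mathbb EZ\le\sqrt{L\beta}=c_0^{-1/2}$.

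In setting (b), we take $Z=\sup_{\|v\|_\infty\le1}\mathrm{Re}(b_\ell v)=\|b_\ell\|_1$. Then
$$\mathbb EZ\le\sum_t|S\cap B_t|\,w_t/\sqrt D\le T\sqrt D\,\beta\le1/c_0 .$$

In both cases $\mathbb EZ\le\epsilon/2$ for large $c_0$. The Klein–Rio inequality, applied on a countable dense set of vectors $v$, gives $\mathrm P[Z>\epsilon]\le\exp(-\epsilon^2/(12\beta))$. Since $1/\beta\ge c_0L$, the total failure probability over all $\ell$ and the norm bound is at most $n^{-5}$ for large $c_0$.

### 4.3. Construction of the certificate

Fix $S$ and delays for which $\|M_{SS}\|\le1/2$ and (6) hold. The usual random-sign argument for support recovery requires all nonzero entries to be large [16]. Here they may lie on either side of $\lambda$, so the certificate depends nonlinearly on the phases.

Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc, and let $\mathcal T=\mathrm{id}-\Pi$ be soft thresholding. Both maps are odd and 1-Lipschitz. For $a\in\mathbb C^S$, consider the following equations for a vector $z$ supported on $S$:
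$$u_j=\Pi([Mz]_j),\qquad z_j=\Pi(a_j+u_j)-u_j=a_j-\mathcal T(a_j+u_j)\qquad(j\in S).$$
The right side is a $\frac12$-contraction of $z$ in $\ell_2$, so there is a unique solution $z(a)$. It satisfies $\|z(a)\|_\infty\le2$, $z(-a)=-z(a)$, and
$$\|z(a)-z(a')\|_2\le2\Big(\sum_{j\in S}\sup_{|u|\le1}|\Pi(a_j+u)-\Pi(a_j'+u)|^2\Big)^{1/2}. \tag{7}$$

Write $z_\lambda=z(x_S/\lambda)$. It suffices to show
$$\|Mz_\lambda\|_\infty\le\tfrac12 . \tag{8}$$
Indeed, (8) gives $u=(Mz_\lambda)_S$ and $\|z_\lambda\|_\infty\le3/2$. For $j\in S$, the entry $[Gz_\lambda]_j=\Pi(a_j+u_j)$ is then a subgradient of $|\cdot|$ at $\mathcal T(a_j+u_j)=x_j/\lambda-[z_\lambda]_j$. Off $S$ we have $Gz_\lambda=Mz_\lambda$. So $z_\lambda$ is a certificate.

In setting (b), $\|Mz_\lambda\|_\infty\le2\epsilon$ for all $x$ and $\lambda$, which proves (8). In setting (a), condition on the magnitudes and write $x_j=|x_j|e^{\imath\theta_j}$.

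*One value of $\lambda$.* For $|u|\le1$, the function
$$\theta\mapsto\Pi(re^{\imath\theta}+u)=e^{\imath\theta}\,\Pi(r+e^{-\imath\theta}u)$$
is 2-Lipschitz, whatever the value of $r\ge0$. By (7), $z_\lambda$ is a 4-Lipschitz function of $(\theta_j)_{j\in S}$. It has mean zero because $z(\cdot)$ is odd.

Represent $\theta_j=2\pi\Phi(g_j)$, where the $g_j$ are independent standard normal variables with distribution function $\Phi$. The real and imaginary parts of $b_\ell''z_\lambda$ are then centered functions of $g$, with Lipschitz constant at most $\sigma=4\sqrt{2\pi}\,\epsilon/\sqrt L$. By Gaussian concentration [17, Thm. 5.6], such a function exceeds $h$ in modulus with probability at most $2\exp(-h^2/(2\sigma^2))$. Taking $h=1/4$ gives
$$\mathrm P\big[|b_\ell''z_\lambda|>\sqrt2/4\big]\le4n^{-12}. \tag{9}$$

*All values of $\lambda$.* For $|u|\le1$, the curve $r\mapsto\Pi(re^{\imath\theta}+u)$ has speed at most 1. For $r>2$ it lies on the unit circle, and its speed is
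$$\frac{|\mathrm{Im}(e^{\imath\theta}\bar u)|}{|re^{\imath\theta}+u|^2}\le(r-1)^{-2}.$$
Define
$$\phi(r)=\int_0^r\max(1,\rho-1)^{-2}\,d\rho<3,\qquad V(\lambda)=\sum_{j\in S}\phi(|x_j|/\lambda).$$
Pick one $\lambda'$ for each value taken by $\lfloor V\rfloor$. This gives at most $3s$ parameters, and they do not depend on the phases.

Every $\lambda$ has a chosen $\lambda'$ with $|V(\lambda)-V(\lambda')|\le1$. All terms of $V$ are nonincreasing in $\lambda$, so their absolute changes sum to at most 1. Hence (7) gives $\|z_\lambda-z_{\lambda'}\|_2\le2$.

Apply (9) to all $\ell$ and all chosen $\lambda'$. With probability at least $1-12n^{-10}\ge1-n^{-5}$, for all $\ell$ and $\lambda$,
$$|[Mz_\lambda]_\ell|\le|b_\ell'z_\lambda|+|b_\ell''z_{\lambda'}|+|b_\ell''(z_\lambda-z_{\lambda'})|\le2\epsilon+\tfrac{\sqrt2}4+2\epsilon<\tfrac12 .$$
This proves (8) and completes the proof of Theorem 1. ∎

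### 4.4. Real signs

Suppose the phases in setting (a) are replaced by independent uniform $\pm1$ signs $\omega$. Take $z=G_{SS}^{-1}\omega$. By Hoeffding's inequality, (9) holds for this $z$. Together with (6) and $\|z\|_\infty\le1+\|Mz\|_\infty$, this gives $\|Mz\|_\infty\le1/2$ with probability at least $1-n^{-5}$.

Thus $z$ is a certificate for $(x+\lambda z,\lambda)$. Apply Proposition 1 to that signal, with noise $e-\lambda Az$ and $\lambda=\eta/\sqrt s$. Since $\|Az\|_2^2=\langle z,\omega\rangle\le 3s/2$, we obtain $\|\hat x_\lambda-x\|_2=O(\sqrt s\,\eta)$.

## 5. PROOF OF THEOREM 2

In this section, $c$ and $C$ denote positive constants depending only on $T$, and $n$ is large. Identify $\mathbb Z_n$ with $\prod_t\mathbb Z_{p_t}$ through $j=\sum_tj_t\,n/p_t$. The bins of stage $t$ become the lines in direction $t$.

Let $F_t$ be the $D\times p_t$ matrix with entries $D^{-1/2}e^{-2\pi\imath d_ka/p_t}$, where $k\le D$ and $a\in\mathbb Z_{p_t}$. By (1) and the assumption on the $p_t$,
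$$\|Az\|_2^2=\sum_tw_t\sum_{B\text{ of stage }t}\|F_tz_B\|_2^2,\qquad w_t\ge\frac1{2T}. \tag{10}$$

By Hoeffding's inequality, two distinct columns of $F_t$ have inner product of modulus above $\mu:=1/(8T)$ with probability at most $4\exp(-D\mu^2/4)$. Since $D\ge C_TL$, with probability $1-o(1)$ no such pair exists and (5) holds. We work on this event.

The construction needs kernel vectors that consist of one spike and a part of small norm. Let $\delta_0$ be the unit vector at $0$.

**Proposition 2.** *Under the hypotheses of Theorem 2, fix $t$ and an integer $N$ with $D^2\le N\le p_t^{3/4}$. With probability at least $1-1/(200T)$, there is $\alpha_t\in\mathbb C^{p_t}$ such that*
$$\alpha_t(0)=0,\quad F_t(\delta_0+\alpha_t)=0,\quad|\mathrm{supp}\,\alpha_t|\le CN,\quad\|\alpha_t\|_2^2\le\frac{CD}{NL}.$$

We first deduce the theorem, and prove the proposition in Section 5.3.

### 5.1. The signal and the noise

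Put $s_0=sL/(2T^2D)$ and $N=\lfloor c\,s_0^{1/(2T-2)}\rfloor$, with $c$ small. The assumptions $s\ge n^{1/4}$ and $D\le L^3$ give $N\ge D^2$. Also $s\le m\le CDp_t^{T-1}$, so $N\le C\sqrt{p_tL}\le p_t^{3/4}$. Hence, with overall probability at least $0.99$, all the vectors $\alpha_t$ exist as well. Define
$$u=\bigotimes_t(\delta_0+\alpha_t)-\bigotimes_t\alpha_t,\qquad U=\mathrm{supp}\,u .$$
Then $u(0)=1$, and every point of $U$ has a zero coordinate. For small enough $c$,
$$|U|\le T(CN)^{T-1}\le\sqrt{s_0}/(100T).$$

By (10), the first tensor lies in $\ker A$. Applying (10) to the second, with $\|F_t\alpha_t\|_2=1$, gives $\|Au\|_2^2\le(CD/(NL))^{T-1}$. We may therefore choose $\tau$ with
$$\|A(\tau u)\|_2\le\eta/2,\qquad\tau\ge c\,(L/D)^{T/2}s^{1/4}\eta . \tag{11}$$

For each $j\in U$, choose a direction $t(j)$ with $j_{t(j)}=0$, and let $B(j)$ be the line through $j$ in that direction. These lines are distinct, because a line in direction $t$ has only one point whose $t$-th coordinate is zero.

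By (5), each bin contains at most $2T\beta D$ points of $S$. Greedy selection therefore gives at least $s/(2T^2\beta D)\ge s_0$ points of $S$, no two of which share a bin. At most $|U|$ of them lie on the lines $B(j)$. Deleting these leaves a set $S_0$ with $|S_0|\ge s_0/2$, which is disjoint from $U$.

Give $x$ magnitude $\eta$ on $S_0$ and magnitude $\eta/(2s)$ on $S\setminus S_0$, with arbitrary phases. Let $x^0=x_{S_0}$ and
$$e=A(\tau u)-A(x-x^0).$$
Then $\|e\|_2\le\eta$ and $y=A(x^0+\tau u)$.

Since no two points of $S_0$ share a bin, every $g$ supported on $S_0$ satisfies
$$(Gg)_{S_0}=g_{S_0},\qquad\|(Gg)_{S_0^c}\|_\infty\le\mu\|g\|_\infty . \tag{12}$$

### 5.2. Every regularization parameter fails

Suppose first that $\lambda>2\eta$. By (11) and (12), $\|A^Hy\|_\infty\le3\eta/2<\lambda$, so $\hat x_\lambda=0$. The error is at least $\eta\sqrt{s_0/2}$, which implies the claimed bound.

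Now let $\lambda\le2\eta$. Put $g=\Pi(x^0/\lambda)$, applied entrywise, so that $\|g\|_2\ge\frac12\sqrt{|S_0|}$. Put
$$\Delta=\hat x_\lambda-(x^0-\lambda g+\tau u),\qquad\Delta'=\Delta_{S_0^c}.$$
By (4), $-G\Delta=\lambda(\hat v-Gg)$. By (12), the real part of $\bar\Delta_j(\hat v-Gg)_j$ is

- nonnegative on $S_0$, where $g_j$ is a subgradient of $|\cdot|$ at $x^0_j-\lambda g_j$;
- at least $-(1+\mu)|\Delta_j|$ on $U$;
- at least $(1-\mu)|\Delta_j|$ elsewhere.

Summing over $j$ yields
$$\|A\Delta\|_2^2+\lambda(1-\mu)\|\Delta'\|_1\le2\lambda\|\Delta_U\|_1 . \tag{13}$$

For $j\in U$, the inner product of $F_{t(j)}\Delta_{B(j)}$ with column $0$ of $F_{t(j)}$ shows that
$$|\Delta_j|\le\|F_{t(j)}\Delta_{B(j)}\|_2+\mu\|\Delta_{B(j)}\|_1 .$$
The lines $B(j)$ are distinct, avoid $S_0$, and cover each point at most $T$ times. With $q=2T|U|$, the Cauchy–Schwarz inequality and (10) give
$$\|\Delta_U\|_1\le\sqrt q\,\|A\Delta\|_2+T\mu\|\Delta'\|_1 .$$
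Since $\mu+2T\mu\le1/2$, inserting this in (13) gives
$$\|A\Delta\|_2^2+\tfrac\lambda2\|\Delta'\|_1\le2\lambda\sqrt q\,\|A\Delta\|_2 .$$
Thus $\|A\Delta\|_2\le2\lambda\sqrt q$ and $\|\Delta'\|_1\le2\lambda q$. By (12),
$$\|\Delta_{S_0}\|_2=\|A\Delta_{S_0}\|_2\le\|A\Delta\|_2+\|\Delta'\|_1 .$$
Altogether,
$$\|\Delta\|_2\le6\lambda q\le0.12\,\lambda\sqrt{s_0}\le\tfrac12\lambda\|g\|_2 .$$

The vectors $u$ and $g$ have disjoint supports, so
$$\|\hat x_\lambda-x^0\|_2\ge\|\tau u-\lambda g\|_2-\tfrac12\lambda\|g\|_2\ge\tfrac12\|\tau u-\lambda g\|_2\ge\tau/2 .$$
Finally, $\|x-x^0\|_2\le\eta/2\le\tau/4$ for large $n$. Hence $\|\hat x_\lambda-x\|_2\ge\tau/4$, and (11) proves Theorem 2. ∎

### 5.3. Proof of Proposition 2

We combine two classical devices, a Riesz product and Maurey's random sampling. Write $p=p_t$ and $F=F_t$, with columns $f_a$.

*An approximate solution.* Let $J$ be the set of integers in $(p/8,p/4)$, so that $|J|\ge p^{7/8}$. Put $\gamma=\sqrt{\log p/(4D)}\le1$ and
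$$R_a=\prod_{k=1}^D\big(1+\gamma\cos(2\pi d_ka/p)\big)\ge0\qquad(a\in J).$$
Independence of the delays gives
$$\mathbb ER_a=1,\qquad\mathbb ER_a^2=(1+\gamma^2/2)^D\le p^{1/8},\qquad\mathbb E[R_af_a]=\tfrac\gamma2f_0 .$$

Take distinct $a,a'\in J$ and integers $h,h'\in[-2,2]$, not both zero. Then $|ha+h'a'|<p$. Also $ha+h'a'\ne0$, because $a/a'\notin\{\frac12,1,2\}$. Each entry of $R_af_a$ is a product over $k$ of trigonometric polynomials of degree at most two in $2\pi d_ka/p$. It follows that the vectors $R_af_a$, $a\in J$, are pairwise uncorrelated.

Given the delays, draw independent Poisson variables $\nu_a$ with means $NR_a/|J|$ for $a\in J$, and set $\nu_a=0$ elsewhere. Then
$$\mathbb E\|\nu\|_2^2\le N+N^2p^{1/8}/|J|\le2N .$$
The vectors $\nu_af_a$ are also pairwise uncorrelated, and their sum has mean $\frac{\gamma N}2f_0$. So the residual $r=\frac{\gamma N}2f_0-F\nu$ satisfies $\mathbb E\|r\|_2^2\le2N$.

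By Markov's inequality, with probability at least $1-1/(200T)$ over the delays, some outcome $\nu$ has
$$\|\nu\|_2^2+\|r\|_2^2\le800\,TN .$$
As $\nu$ has integer entries, its support has size at most $800\,TN$.

*Removing the residual.* Fix such delays and $\nu$. The matrix $FF^H$ has entries $(p/D)\mathbf 1\{d_k\equiv d_{k'}\bmod p\}$, so its nonzero eigenvalues are at least $p/D$. On the range of $F$ we therefore have $\sum_{a\ne0}f_af_a^H\succeq\frac p{2D}I$.

Keep each $a\ne0$ independently with probability $N/(2p)$, and call the resulting set $Q$. With probability at least $1/2$, $|Q|\le N$. By the matrix Chernoff bound, except with probability $D\exp(-N/(32D))<1/2$,
$$\sum_{a\in Q}f_af_a^H\succeq\frac N{8D}I\succeq I\quad\text{on the range of }F .$$
Choose $Q$ with both properties. Then $r=F\nu'$ for some $\nu'$ supported on $Q$ with $\|\nu'\|_2\le\|r\|_2$.

The vector $\alpha_t=-\frac2{\gamma N}(\nu+\nu')$ vanishes at $0$, has at most $CN$ nonzero entries, and satisfies $F\alpha_t=-f_0$. Finally, $\|\alpha_t\|_2^2\le C/(\gamma^2N)\le CD/(NL)$, since $\log p\ge cL$. ∎

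## 6. PROOF OF THEOREM 3

We work on the event that $\|b_\ell\|_1\le\epsilon$ for all $\ell$. By Sections 4.1 and 4.2, it has probability at least $1-n^{-4}$. We first show that
$$\hat x^{(i)}-x=a^{(i)}+r^{(i)},\qquad\|a^{(i)}\|_\infty\le\tfrac32\lambda_i,\qquad\sum_{i=0}^K\lambda_i\|r^{(i)}\|_1\le16\eta^2, \tag{14}$$
where each $a^{(i)}$ is supported on $S$ and $r^{(0)}=0$.

### 6.1. Proof of decomposition (14)

Let $\xi_\lambda$ attain
$$\Psi(\lambda)=\min_\xi\ \tfrac12\|A\xi-e\|_2^2+\tfrac\lambda4\|\xi\|_1\ \in[0,\eta^2/2].$$
Since $\|A^He\|_\infty\le\eta$, we may take $\xi_{\lambda_0}=0$. Using $\xi_\lambda$ as a competitor gives $\Psi(\lambda/2)\le\Psi(\lambda)-\frac\lambda8\|\xi_\lambda\|_1$. This telescopes to
$$\sum_i\lambda_i\|\xi_{\lambda_i}\|_1\le4\eta^2 .$$

Fix $\lambda$, and put $\xi=\xi_\lambda$, $h=A^H(e-A\xi)$ and $\Delta=\hat x_\lambda-x-\xi$. The optimality conditions give $\|h\|_\infty\le\lambda/4$ and $G\Delta=h-\lambda\hat v$. Let $a=G_{SS}^{-1}(G\Delta)_S$, extended by zero. By a Neumann series,
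$$\|a\|_\infty\le\frac{5\lambda}{4(1-\epsilon)}\le\tfrac32\lambda .$$

The remainder $\zeta=\Delta-a$ satisfies $(G\zeta)_S=0$. As $M$ is Hermitian, this gives $\|\zeta_S\|_1=\|(M\zeta)_S\|_1\le\epsilon\|\zeta\|_1$. It also gives
$$0\le\langle\zeta,G\zeta\rangle=\langle\zeta,h-\lambda\hat v\rangle .$$
Off $S$ we have $\zeta=\hat x_\lambda-\xi$, and hence $\mathrm{Re}(\bar\zeta_j\hat v_j)\ge|\zeta_j|-2|\xi_j|$. Combining these facts,
$$(1-2\epsilon)\|\zeta\|_1-2\|\xi\|_1\le\mathrm{Re}\langle\zeta,\hat v\rangle\le\tfrac14\|\zeta\|_1 .$$
Thus $\|\zeta\|_1\le3\|\xi\|_1$. The vector $r=\zeta+\xi$ has $\|r\|_1\le4\|\xi\|_1$, which proves (14).

### 6.2. The error of the selection rule

Call level $i$ *good* for coordinate $j$ if $|r^{(i)}_j|\le\lambda_i/2$. At a good level, $|\hat x_j^{(i)}-x_j|\le2\lambda_i$. Level $0$ is good, and two consecutive good levels pass the test that defines $i(j)$.

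Suppose $l\ge1$ is the first level that is not good. Then $i(j)\ge l-1$, so
$$|\tilde x_j-x_j|\le2\lambda_{l-1}+6\sum_{i\ge l}\lambda_i\le16\lambda_l .$$
Since $\lambda_l<2|r_j^{(l)}|$, we get $|\tilde x_j-x_j|^2\le512\,\lambda_l|r_j^{(l)}|$.

If all levels are good, then $i(j)=K$ and $|\tilde x_j-x_j|^2\le2|a_j^{(K)}|^2+\lambda_K|r_j^{(K)}|$.

Sum over $j$, and use (14) together with $\lambda_K^2s\le16\eta^2$:
$$\|\tilde x-x\|_2^2\le\tfrac92\lambda_K^2s+512\cdot16\,\eta^2\le(100\,\eta)^2 .\qquad∎$$
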